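# Additive scoring functions for point process forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasts of earthquakes and other point patterns are commonly ranked by the Poisson score or by the log-likelihood. Both reward truthful reports, and both add up over regions that a forecast treats as independent. We determine all scoring functions with these two properties, subject to a continuity condition. Each is a cross-validated Poisson score: part of the observed pattern is revealed by independent thinning, and the resulting conditional intensity is assessed by the Poisson score. It follows that weighted Poisson scores are the only such scoring functions that use finitely many moment measures, so they have no second order counterpart. The coordinate-free ones are the mixtures of a one-parameter family, which runs from the Poisson score to the pseudolikelihood and averages to the logarithmic score.

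## 1 Introduction

Earthquakes, infections and crimes are forecast by point process models, and a user who is offered several forecasts has to rank them. A principled ranking rests on a consistent scoring function, or proper scoring rule, under which the true distribution attains the lowest expected score (Gneiting and Raftery, 2007).

Brehmer et al. (2024) develop this approach for point processes. They show that earthquake likelihood model testing (Schorlemmer et al., 2007) is a discretized use of the *Poisson score*
$$
\int\lambda(x)\,dx-\sum_{y\in\varphi}\log\lambda(y),
$$
where $\lambda$ is the forecast intensity and $\varphi$ the observed pattern, and that this score is consistent for the intensity whether or not the process is Poisson. They leave open which scoring functions should be chosen for dependence properties and full distributions. Consistency alone gives little guidance, as the variety of constructions in their paper and in Heinrich-Mertsching et al. (2024) shows.

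The Poisson score has a further property, which it shares with the log-likelihood. If a forecast declares two regions independent, then its score is the sum of the two regional scores. For such forecasts it does not matter whether a testing region is evaluated in one piece or in several. We call this property *additivity*.

Our main result, Theorem 1, describes all consistent and additive scoring functions that depend continuously on the forecast distribution and on its Palm versions at the observed points. The assumptions mention neither logarithms nor intensities nor thinning. Nevertheless, every such scoring function is an average of Poisson scores for conditional intensities given a thinning of the data. An evaluator can choose a weight function and decide which points to reveal, and there is no other freedom.

Earlier characterizations rest on locality. Bernardo (1979) singles out the logarithmic score, and Parry et al. (2012), Ehm and Gneiting (2012) and Dawid et al. (2012) admit derivatives or neighbouring values of the density. Parry (2016) and Smith and Bickel (2020) study additivity for sequences of random variables. Closest in spirit is the theorem of Mu et al. (2024), which represents monotone statistics that are additive over independent real summands as mixtures of normalized cumulant generating functions. Cross-validation of point processes by thinning is due to Cronie et al. (2024). To our knowledge, additive scoring functions for point processes have not been classified before.

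Section 2 states the assumptions and introduces cross-validated Poisson scores. Section 3 proves the characterization, Section 4 derives its consequences for forecast evaluation, and Section 5 discusses its scope.

## 2 Scoring functions for point patterns

### 2.1 Technical context

Let $\mathcal X\subset\mathbb R^d$ be a Borel set, with units chosen so that its Lebesgue measure is $|\mathcal X|=1$. Its coordinates may include time and magnitude. A *pattern* is a finite subset $\xi$ of $\mathcal X$, and $|\xi|$ is its number of points. We write $t^\xi=\prod_{x\in\xi}t(x)$, abbreviate $\xi\cup\{x\}$ by $\xi\cup x$, and integrate over patterns via
$$
\int f(\xi)\,d\xi=f(\emptyset)+\sum_{n\ge1}\frac1{n!}\int_{\mathcal X^n}f(\{x_1,\dots,x_n\})\,dx_1\cdots dx_n .
$$
We put $\langle f,g\rangle=\int f(\xi)g(\xi)\,d\xi$ and use the standard identity
$$
\int\sum_{\psi\subseteq\varphi}h(\psi,\varphi\setminus\psi)\,d\varphi=\iint h(\psi,\xi)\,d\psi\,d\xi. \tag{1}
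$$

Let $\mathcal W$ be the space of measurable functions of patterns, modulo null sets, for which
$$
\|f\|_r=\int(1+|\xi|)^r|f(\xi)|\,d\xi<\infty,\qquad r=0,1,2,\dots
$$
These norms define its topology. We say that $f_m\to f$ *weakly* if $\langle h,f_m\rangle\to\langle h,f\rangle$ for every measurable $h$ that is bounded by a polynomial in $|\xi|$. Let $\mathcal W_+$ consist of the nonnegative $f\in\mathcal W$ with $f(\emptyset)>0$. For measurable $t:\mathcal X\to[-1,1]$, the generating functional of $f$ and its derivative are
$$
\hat f(t)=\int t^\xi f(\xi)\,d\xi,\qquad Df(x,t)=\int t^\xi f(\xi\cup x)\,d\xi .
$$

A *forecast* is a measurable function $j\ge0$ that represents a nonzero element of $\mathcal W$. It stands for the point process with Janossy density $j/\|j\|_0$ (Daley and Vere-Jones, 2003, Chapter 5). Its *section* at a pattern $\psi$ is the function $j_\psi(\xi)=j(\psi\cup\xi)$. For normalized $j$, the mass $\|j_\psi\|_0$ is the product density at $\psi$, and $j_\psi/\|j_\psi\|_0$ is the density of the reduced Palm distribution.

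A pair $(j,\varphi)$ is *admissible* if $j_\psi\in\mathcal W_+$ for all $\psi\subseteq\varphi$. A *scoring function* assigns a real number $S(j,\varphi)$ to each admissible pair, is measurable in $\varphi$, and satisfies $S(cj,\varphi)=S(j,\varphi)$ for $c>0$. We write $S(j)$ for $S(j,\cdot)$. Finally, $\mathcal J$ is the class of forecasts that are bounded away from zero and infinity.

### 2.2 Consistency, additivity and stability

As in Brehmer et al. (2024), we speak of consistency also when the forecast is a full distribution.

- $S$ is *consistent* if $\langle S(j),k\rangle\ge\langle S(k),k\rangle$ for all $j,k\in\mathcal J$, with both integrals finite. It is *strictly consistent* if equality implies that $j$ and $k$ define the same distribution.

- $S$ is *additive* if the following holds for every Borel set $B$. Let $j'$ vanish on patterns not contained in $B$, let $j''$ vanish on patterns that meet $B$, and put $j(\varphi)=j'(\varphi\cap B)\,j''(\varphi\setminus B)$. Then
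$$
S(j,\varphi)=S(j',\varphi\cap B)+S(j'',\varphi\setminus B)
$$
whenever the pairs on the right are admissible.

- $S$ is *stable* if $S(j^m,\varphi)\to S(j,\varphi)$ whenever these pairs are admissible and $j^m_\psi\to j_\psi$ weakly for all $\psi\subseteq\varphi$, and if for each $C$ the values $S(j,\varphi)$ with $1/C\le j\le C$ and $|\varphi|\le C$ are bounded.

A stable scoring function may use the probabilities of arbitrary events, as well as densities evaluated at observed points. Examples are the logarithmic score, the Poisson score, and the logarithmic scoring functions for intensities and product densities in Brehmer et al. (2024). Stability excludes nonlinear integrals of densities, such as $\int\lambda(x)^2dx$, and it excludes derivatives of densities.

A weakly convergent sequence in $L^1$ is uniformly integrable, by the Dunford–Pettis theorem. Together with Egorov's theorem this gives
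$$
\langle h_m,f_m\rangle\to\langle h,f\rangle \tag{2}
$$
whenever $f_m\to f$ weakly and $h_m\to h$ pointwise under a common polynomial bound. In particular, kernel scores with polynomially bounded kernels are stable.

### 2.3 Cross-validated Poisson scores

Let $p:\mathcal X\to[0,1]$ be measurable. A *$p$-thinning* of a pattern keeps each point $y$ independently with probability $p(y)$. We regard the retained points as revealed to the forecaster. Define
$$
\lambda^j_p(x\mid\psi)=\frac{\hat j_{\psi\cup x}(1-p)}{\hat j_\psi(1-p)} .
$$
Under the forecast $j$, and given that $\psi$ is revealed, the hidden points have intensity $(1-p(x))\,\lambda^j_p(x\mid\psi)$.

A *design* consists of a bounded measurable weight $w:\mathcal X\to[0,\infty)$ and retention probabilities $p_{x,\theta}(y)$ that are jointly measurable in $x,y\in\mathcal X$ and $\theta\in[0,1]$. The thinning may thus depend on the target location $x$ and on a random number $\theta$. The *cross-validated Poisson score* of the design is
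$$
S_{w,p}(j,\varphi)=\int_0^1\Big\{\int_{\mathcal X}w(x)\,\mathbb E\,\lambda^j_{p_{x,\theta}}(x\mid\Psi_{x,\theta})\,dx-\sum_{x\in\varphi}w(x)\,\mathbb E\log\lambda^j_{p_{x,\theta}}(x\mid\Psi_{x,\theta})\Big\}\,d\theta, \tag{3}
$$
where $\Psi_{x,\theta}$ is a $p_{x,\theta}$-thinning of $\varphi\setminus x$.

**Proposition 1.** *Every cross-validated Poisson score is consistent, additive and stable.*

*Proof.* Write $p=p_{x,\theta}$. Let $j,k\in\mathcal J$, so that $\lambda_p^j$ and $\lambda_p^k$ are bounded away from zero and infinity. By (1),
$$
\langle S_{w,p}(j),k\rangle=\iiint w(x)\,p^\psi\,\hat k_\psi(1-p)\big\{\lambda^j_p-\lambda^k_p\log\lambda^j_p\big\}(x\mid\psi)\,d\psi\,dx\,d\theta. \tag{4}
$$
The expression in braces is uniquely minimized by $\lambda^j_p=\lambda^k_p$. This proves consistency.

In the setting of additivity, the generating functionals of the sections factorize. For $x\in B$ this gives $\lambda^j_p(x\mid\psi)=\lambda^{j'}_p(x\mid\psi\cap B)$ and $\lambda_p^{j''}(x\mid\psi\setminus B)=0$, and symmetrically for $x\notin B$. Hence (3) splits into two sums.

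For stability, the required bound is immediate. Since $j(\psi)\le\hat j_\psi(1-p)\le\|j_\psi\|_0$, the logarithmic terms in (3) converge by bounded convergence. The remaining term equals $\sum_{\psi\subseteq\varphi}\langle h^{(\psi)},j_\psi\rangle$, where
$$
h^{(\psi)}(\xi)=\sum_{x\in\xi}w(x)\int_0^1\frac{p^\psi(1-p)^{\varphi\setminus\psi}(1-p)^{\xi\setminus x}}{\hat j_\psi(1-p)}\,d\theta\ \le\ \frac{|\xi|\,\sup w}{j(\psi)} .
$$
It is therefore finite, and it converges by (2). ∎

Formula (4) also gives consistency for positive forecasts outside $\mathcal J$, provided the integrals converge absolutely.

**Example 1** (nothing revealed). For $p\equiv0$, $\lambda_p^j(x\mid\emptyset)$ is the intensity $\lambda(x)$. We obtain the *weighted Poisson score* $\int w(x)\lambda(x)\,dx-\sum_{y\in\varphi}w(y)\log\lambda(y)$.

**Example 2** (everything revealed). For $p\equiv1$, $\lambda^j_p(x\mid\psi)=j(\psi\cup x)/j(\psi)$ is the Papangelou intensity. With $w\equiv1$ we obtain the negative log-pseudolikelihood (Besag, 1977; Jensen and Møller, 1991).

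**Example 3** (the past revealed). Suppose that one coordinate is time and that $w\equiv1$. If $p_{x,\theta}$ is the indicator of the times before $x$, then $\lambda^j_p$ is the conditional intensity, and (3) is the negative log-likelihood (Daley and Vere-Jones, 2003, Chapter 7). If only the days before that of $x$ are revealed, we obtain the accumulated Poisson score of daily updated forecasts. Overlapping weekly forecasts, as issued operationally in Italy, correspond to letting $\theta$ select one of seven issue dates.

## 3 Characterization of additive scoring functions

Call two scoring functions $S$ and $S'$ *equivalent* if there are a bounded measurable function $\alpha$ on $\mathcal X$ and a null set $\mathcal N$ of patterns such that
$$
S(j,\varphi)=S'(j,\varphi)+\sum_{y\in\varphi}\alpha(y)
$$
for all admissible $(j,\varphi)$ with $\varphi\notin\mathcal N$. Neither $\alpha$ nor $\mathcal N$ depends on the forecast, so equivalent scoring functions yield the same comparisons.

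**Theorem 1** (characterization). *A stable and additive scoring function is consistent if and only if it is equivalent to a cross-validated Poisson score.*

Sufficiency follows from Proposition 1. For necessity we study the *void score* $\sigma(j)=S(j,\emptyset)$, which is incurred when no event occurs. We show that it determines $S$, and then we find its form. In the rest of this section $S$ is stable, additive and consistent.

### 3.1 Superposition and the void score

Independent superposition of point processes corresponds to the product
$$
(fg)(\varphi)=\sum_{\psi\subseteq\varphi}f(\psi)\,g(\varphi\setminus\psi),
$$
familiar from statistical mechanics (Ruelle, 1969, Chapter 4). From now on, products, inverses, exponentials and logarithms of elements of $\mathcal W$ refer to this operation. By (1), $\|fg\|_r\le\|f\|_r\|g\|_r$, so $\mathcal W$ is a commutative algebra. Its unit is the indicator of the empty pattern, and we identify real numbers with multiples of the unit. Thus $f+c$ differs from $f$ only at $\emptyset$.

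Identity (1) also gives $\|h^k\|_r\le k^{r+1}\|h\|_r\|h\|_0^{k-1}$. Hence the series for $e^h$ always converges, and those for $\log(1+h)$ and $(1+h)^{-1}$ converge if $\|h\|_0<1$. The exponential is injective, as is seen by comparing patterns of increasing size. Its range is therefore an open multiplicative group on which $\log$ is continuous, with directional derivative $hg^{-1}$ at $g$. Put
$$
\mathcal E=\mathcal W_+\cap\exp\mathcal W .
$$
This set is open in $\mathcal W_+$ and closed under products. It is connected, because the functions $\xi\mapsto a^{|\xi|}g(\xi)$, $0\le a\le1$, join any $g\in\mathcal E$ to a positive number within $\mathcal E$.

Our definitions use only the measure structure of $\mathcal X$. By the isomorphism theorem for measures (Kechris, 1995, Theorem 17.41) we may take $\mathcal X=\{0,1\}^{\mathbb N}$ with the uniform distribution. A *cell* of level $m$ is a set obtained by fixing the first $m$ digits. A *grid function* depends only on the numbers of points in the cells of some level.

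For a cell $B$, let $z_B\in\mathcal W$ be the density of a single uniform point in $B$, and put $z=z_{\mathcal X}$. Then $e^z$ takes the value one at every pattern. A *polynomial* is an element $U(z_{B_1},\dots,z_{B_K})$, where $U$ is a real polynomial and $B_1,\dots,B_K$ are the cells of one level. Equivalently, it is a grid function that vanishes on all sufficiently large patterns. Polynomials are dense in $\mathcal W$, and those in $\mathcal W_+$ are dense in $\mathcal W_+$. By adding small multiples of $e^z$, we obtain a countable set $\mathcal C$ of grid functions in $\mathcal J$ that is dense in $\mathcal W_+$.

An *array* at $\varphi$ is a family $F=(F_\psi)_{\psi\subseteq\varphi}$ in $\mathcal W_+$. Every array consists of the sections of a forecast, namely $j(\xi)=F_{\xi\cap\varphi}(\xi\setminus\varphi)$. By stability, $S(j,\varphi)$ is a function $s(\varphi,F)$ of the array of sections, and it is continuous along weakly convergent sequences of arrays. In particular, $\sigma$ is a continuous function on $\mathcal W_+$.

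**Lemma 1** (superposition). *For every array $F$ and every $g\in\mathcal W_+$,*
$$
s(\varphi,gF)=s(\varphi,F)+\sigma(g),
$$
*where $gF=(gF_\psi)_\psi$. In particular, $\sigma(fg)=\sigma(f)+\sigma(g)$, and $\sigma(c)=0$ for $c>0$.*

*Proof.* By continuity we may assume that $g$ and all $F_\psi$ are polynomials. Let $A_m$ be the set of points with $m$-th digit zero, and put
$$
F^m_\psi(\xi)=2^{|\xi|}\,\mathbb 1(\xi\subseteq A_m)\,F_\psi(\xi),\qquad g^{(m)}(\xi)=2^{|\xi|}\,\mathbb 1(\xi\cap A_m=\emptyset)\,g(\xi).
$$
Apply additivity with $B=A_m\cup\varphi$, $j'(\xi)=F^m_{\xi\cap\varphi}(\xi\setminus\varphi)$ and $j''(\xi)=g^{(m)}(\xi)\mathbb 1(\xi\cap\varphi=\emptyset)$. This gives
$$
s(\varphi,g^{(m)}F^m)=s(\varphi,F^m)+\sigma(g^{(m)}).
$$
The functions $F^m_\psi$, $g^{(m)}$ and $g^{(m)}F^m_\psi$ are uniformly bounded and supported on patterns of bounded size. For large $m$, averaging over the $m$-th digits of the points turns them into $F_\psi$, $g$ and $gF_\psi$. Their integrals against any fixed grid function therefore eventually agree with those of these limits. Hence they converge weakly, and stability completes the proof. ∎

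We use consistency through two consequences. Let $j\in\mathcal J$, and let $u,v$ be nonnegative polynomials. Adding the two consistency inequalities for $j$ and $j+u$ gives
$$
\langle S(j+u)-S(j),u\rangle\le0. \tag{5}
$$
Next, put $H(j)=\langle S(j),j\rangle$. The function $a\mapsto H(j+au)$ has supergradient $\langle S(j+au),u\rangle$ at every $a\in[0,1]$, so it is concave and its increment is the integral of this supergradient. Computing $H(j+u+v)-H(j+u)-H(j+v)+H(j)$ in two ways yields
$$
\int_0^1\langle S(j+au+v)-S(j+au),u\rangle\,da=\int_0^1\langle S(j+u+bv)-S(j+bv),v\rangle\,db. \tag{6}
$$

No differentiability has been assumed. The next lemma shows that a strong form of it holds automatically.

**Lemma 2** (complete monotonicity). *Let $g\in\mathcal W$ be nonnegative. Then $\kappa(c)=\sigma(g+c)$ is completely monotone on $(0,\infty)$. In particular, it extends holomorphically to $\operatorname{Re}c>0$.*

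*Proof.* Inequality (5) with $u=\varepsilon>0$ gives $\sigma(f+\varepsilon)\le\sigma(f)$ for $f\in\mathcal J$, and by continuity for all $f\in\mathcal W_+$. Thus $\kappa$ is continuous and nonincreasing. It is nonnegative, since $\kappa(c)=\sigma(1+g/c)\to0$ as $c\to\infty$.

Fix $0<c_1<\dots<c_m$. For small $\varepsilon\ge0$ there is a factorization of real polynomials
$$
\prod_{i}(\tau+c_i)+\varepsilon=\prod_i\big(\tau+c_i(\varepsilon)\big),\qquad c_i'(0)=\prod_{k\ne i}(c_k-c_i)^{-1},
$$
with smooth functions $c_i(\varepsilon)>0$ and $c_i(0)=c_i$. Substitute $g+a$ for $\tau$, where $a\ge0$. Lemma 1 and the monotonicity just noted give
$$
\sum_i\kappa\big(c_i(\varepsilon)+a\big)\le\sum_i\kappa(c_i+a).
$$
Let $\rho$ be a smooth probability density with compact support in $(0,\infty)$, and put $\kappa_\rho(c)=\int\kappa(c+a)\rho(a)\,da$. Integrating the inequality against $\rho$ and differentiating at $\varepsilon=0$, we find
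$$
(-1)^{m}\sum_i\frac{\kappa_\rho'(c_i)}{\prod_{k\ne i}(c_i-c_k)}\ge0 .
$$
The sum is a divided difference of $\kappa_\rho'$. Letting all $c_i$ tend to $c$ gives $(-1)^m\kappa_\rho^{(m)}(c)\ge0$. Thus $\kappa_\rho$ is completely monotone. This property is preserved under pointwise limits, so it holds for $\kappa$. By Bernstein's theorem, $\kappa$ is a Laplace transform, which gives the holomorphic extension. For both facts see Schilling et al. (2012, Chapter 1). ∎

### 3.2 Recovering the scoring function from the void score

For $h\in\mathcal W$ with positive and negative parts $h^\pm$, put $L(h)=\sigma(e^{h^+})-\sigma(e^{h^-})$. By Lemma 1, $L$ is additive. It is also continuous, hence linear and bounded by a multiple of some norm $\|\cdot\|_r$. Thus $L(h)=\langle\ell,h\rangle$ for a measurable function $\ell$ with $|\ell(\xi)|\le C(1+|\xi|)^r$. Lemma 1 also gives
$$
L(1)=0,\qquad \sigma(g)=L(\log g)\quad\text{for }g\in\mathcal E. \tag{7}
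$$

From $\ell$ we construct a candidate for the whole scoring function. Let
$$
\Delta_\psi\ell(\xi)=\sum_{\chi\subseteq\psi}(-1)^{|\chi|}\ell(\chi\cup\xi),
$$
and for arrays with entries in $\mathcal E$ define
$$
s^\circ(\varphi,F)=\sum_{\psi\subseteq\varphi}\int\Delta_\psi\ell\big((\varphi\setminus\psi)\cup\xi\big)\,(\log F_\psi)(\xi)\,d\xi .
$$
Then $s^\circ(\emptyset,g)=\sigma(g)$. Inclusion–exclusion gives $\sum_{\psi\subseteq\varphi}\Delta_\psi\ell((\varphi\setminus\psi)\cup\xi)=\ell(\xi)$, so $s^\circ$ satisfies the identity of Lemma 1 for $g\in\mathcal E$.

Write $S^\circ(j,\varphi)$ for $s^\circ$ evaluated at the sections of $j$. Let $j\in\mathcal J$ be a grid function and let $u,v$ be nonnegative polynomials. Suppose that, with $\mathcal V=\mathcal E$,
$$
(j+au+bv)_\psi\in\mathcal V\quad\text{for all }a,b\in[0,1]\text{ and all }\psi\subseteq\varphi\text{ with }(u+v)(\varphi)>0. \tag{8}
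$$
Grid functions have only finitely many distinct sections at patterns of bounded size, which justifies the following operations. By (1),
$$
\langle S^\circ(j),u\rangle=\int\langle\Delta_\psi\ell,\ u_\psi\log j_\psi\rangle\,d\psi, \tag{9}
$$
where the integral extends over the $\psi$ with $u_\psi\neq0$. Consequently,
$$
\frac{\partial}{\partial b}\langle S^\circ(j+au+bv),u\rangle=\int\big\langle\Delta_\psi\ell,\ u_\psi v_\psi\,(j+au+bv)_\psi^{-1}\big\rangle\,d\psi=\frac{\partial}{\partial a}\langle S^\circ(j+au+bv),v\rangle .
$$
Integration over the unit square shows that $S^\circ$ satisfies (6) under condition (8).

**Lemma 3** (uniqueness).

(i) *For almost every $\varphi$, the difference $s(\varphi,F)-s^\circ(\varphi,F)$ is the same for all arrays with entries in $\mathcal E$.*

(ii) *A stable, additive and consistent scoring function $S'$ with the same void score as $S$ is equivalent to $S$.*

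*Proof.* In case (i) put $\mathcal V=\mathcal E$ and $R=S-S^\circ$. In case (ii) put $\mathcal V=\mathcal W_+$ and $R=S-S'$. Let $r(\varphi,F)$ be the corresponding function of arrays with entries in $\mathcal V$. It is continuous in $F$, it vanishes for $\varphi=\emptyset$, and
$$
r(\varphi,gF)=r(\varphi,F)\qquad\text{for }g\in\mathcal V. \tag{10}
$$
Moreover, $R$ satisfies (6) under condition (8). We prove by induction on $n=|\varphi|$ that $r(\varphi,\cdot)$ is constant for almost every $\varphi$. Let $n\ge1$ and assume the claim for smaller patterns.

*Step 1: forecast values at smaller patterns do not matter.* Let $j\in\mathcal J$ be a grid function, and let $B_1,\dots,B_n$ be distinct cells of one level. Let $E$ be the set of patterns with one point in each $B_i$ and no other points. Define $E'$ in the same way from a proper subfamily of these cells, and put $u=c\mathbb 1_{E'}$ with $c>0$. Suppose that $(j+au)_\chi\in\mathcal V$ for all $a\in[0,1]$ and $\chi\subseteq\varphi\in E$. We claim that
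$$
R(j+u,\varphi)=R(j,\varphi)\qquad\text{for almost every }\varphi\in E. \tag{11}
$$
Let $v$ be a grid function, of any level, that is the indicator of a subset of $E$. As $\mathcal V$ is open in $\mathcal W_+$, condition (8) holds for $u$ and $\varepsilon v$ when $\varepsilon$ is small. The left side of (6), applied to $R$, vanishes by the induction hypothesis. Divide the right side by $\varepsilon$ and let $\varepsilon\to0$. Bounded convergence gives $\langle R(j+u)-R(j),v\rangle=0$, and (11) follows because $v$ is arbitrary.

*Step 2: passage to arrays.* Apply Step 1, whenever its hypothesis holds, to rational $c$ and to the forecasts
$$
j(\xi)=F_{A(\xi)}\Big(\xi\setminus\bigcup_iB_i\Big),\qquad A(\xi)=\{i:\xi\cap B_i\ne\emptyset\},
$$
where $(F_A)_{A\subseteq\{1,\dots,n\}}$ is a family in $\mathcal C$. There are countably many such choices. Fix $\varphi=\{y_1,\dots,y_n\}$ outside the union of their exceptional sets, and identify subsets of $\varphi$ with sets of indices.

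Let $\psi\subsetneq\varphi$. Take $B_i$ to be the cell of level $m$ containing $y_i$, and define $E'$ by the cells that meet $\psi$. As $m\to\infty$, we have $j_\chi\to F_\chi$ and $u_\chi\to c\,\mathbb 1(\chi=\psi)$ in $\mathcal W$ for every $\chi\subseteq\varphi$. Write $F+h\delta_\psi$ for the array obtained by adding $h$ to the entry $F_\psi$. From (11) and the openness of $\mathcal V$ we obtain
$$
r(\varphi,F+c\delta_\psi)=r(\varphi,F), \tag{12}
$$
provided $F$ has entries in $\mathcal V$ and $F_\psi+a\in\mathcal V$ for $0\le a\le c$. This holds first for entries in $\mathcal C$ and rational $c$, and then in general by continuity.

*Step 3: from numbers to arbitrary perturbations.* Fix $F$ and $\psi\subsetneq\varphi$, and choose $c>0$ so small that (12) applies. For $h\ge0$ near zero in $\mathcal W$, the element $g=(1-h/c)^{-1}=\sum_{k\ge0}(h/c)^k$ lies in $\mathcal E$. Since $gh+c=gc$,
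$$
g(F+h\delta_\psi)+c\delta_\psi=g(F+c\delta_\psi).
$$
If $h$ is small enough, (12) applies to the array $g(F+h\delta_\psi)$ as well. Using (10) and (12) in turn, we get
$$
r(\varphi,F+h\delta_\psi)=r\big(\varphi,g(F+h\delta_\psi)\big)=r\big(\varphi,g(F+c\delta_\psi)\big)=r(\varphi,F+c\delta_\psi)=r(\varphi,F).
$$
By openness and the compactness of $[0,c]$, the same $c$ and the same neighbourhood of zero work for all entries near $F_\psi$. Two such entries can both be raised to their pointwise maximum without changing $r$. Hence $r$ is locally constant in $F_\psi$. As $\mathcal V$ is connected, $r$ does not depend on $F_\psi$.

It follows that $r(\varphi,F)=r_0(F_\varphi)$ for some function $r_0$. By (10), $r_0(f)=r_0(fg)=r_0(g)$ for all $f,g\in\mathcal V$. This completes the induction and proves (i).

In case (ii), put $\alpha(y)=R(e^z,\{y\})$, which is bounded and measurable. For almost every $\varphi$, the function $R$ is independent of the forecast at $\varphi$ and at each of its one-point subsets. Partition $\mathcal X$ into Borel sets that each contain one point of $\varphi$. The Poisson forecast $e^z$ factorizes over this partition, so additivity gives $R(j,\varphi)=\sum_{y\in\varphi}\alpha(y)$. ∎

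### 3.3 Positivity and integral representation

Lemma 3 expresses the scores of nonempty patterns through $L$. Consistency at these patterns now restricts $L$.

**Lemma 4** (positivity). *Let $B_1,\dots,B_K$ be the cells of one level, and let the real polynomial $U$ be nondecreasing in each variable on $[-1,1]^K$. Then $L\big(U(z_{B_1},\dots,z_{B_K})\big)\ge0$.*

*Proof.* Take distinct cells $C_1,\dots,C_n$ of a common level, and write $z_i=z_{C_i}$. Call a pattern $\psi$ *sparse* if it has at most one point in each $C_i$ and none elsewhere, and let $A(\psi)$ be the set of occupied indices. Let $\mathcal A$ be a family of subsets of $\{1,\dots,n\}$ that is closed under taking supersets. For $0<q<1/2$ define
$$
u=\prod_{i=1}^n(1-q+qz_i),\qquad v(\psi)=2^{-|\psi|}\,\mathbb 1\big(\psi\text{ sparse},\ A(\psi)\notin\mathcal A\big).
$$
The function $u$ is supported on sparse patterns. For sparse $\psi$ with $A(\psi)=A$,
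$$
u_\psi=\prod_{i\in A}\frac q{|C_i|}\ \prod_{i\notin A}(1-q+qz_i),
$$
which lies in $\mathcal E$ because $q<1-q$. If $A\in\mathcal A$, then $v_\psi=0$. Otherwise $\|2^{|\psi|}v_\psi-1\|_0\le e^{1/2}-1<1$, so $v_\psi\in\mathcal E$.

Consider $j=u+Mv+e^z/M\in\mathcal J$. For large $M$, the sections of $j$ and $j+u$ at sparse patterns lie in $\mathcal E$, and
$$
\log(j+u)_\psi-\log j_\psi\ \longrightarrow\ \mathbb 1\big(A(\psi)\in\mathcal A\big)\log2\qquad\text{as }M\to\infty .
$$
By Lemma 3(i), inequality (5) holds here with $S^\circ$ in place of $S$. Using (9) and passing to the limit, we find that the integral of $\langle\Delta_\psi\ell,u_\psi\rangle$ over the sparse $\psi$ with $A(\psi)\in\mathcal A$ is nonpositive. Integrating each point of $\psi$ over its cell turns this into
$$
L\Big(\sum_{A\in\mathcal A}\ \prod_{i\in A}q(1-z_i)\prod_{i\notin A}(1-q+qz_i)\Big)\le0. \tag{13}
$$
By continuity, (13) also holds for $q=1/2$.

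Let $G:\{-1,1\}^n\to\mathbb R$ be nondecreasing, and extend it by
$$
G(z_1,\dots,z_n)=\sum_{\epsilon\in\{-1,1\}^n}G(\epsilon)\prod_i\frac{1+\epsilon_iz_i}2 .
$$
The function $G$ is a constant minus a nonnegative combination of indicators of its sublevel sets. If $\epsilon$ is identified with $\{i:\epsilon_i=-1\}$, each sublevel set is closed under supersets. Thus (13) with $q=1/2$ and $L(1)=0$ give
$$
L\big(G(z_{C_1},\dots,z_{C_n})\big)\ge0. \tag{14}
$$

Inequality (14) remains true if cells are repeated. To see this, replace each $C_i$ independently by a uniformly chosen subcell of level $m$. Since $G$ is affine in each variable, the left side of (14) is the expectation of its value at the subcells. These values are uniformly bounded, and the subcells are distinct with probability tending to one as $m\to\infty$.

We finish with Bernstein polynomials, as in the classical solution of Hausdorff's moment problem. Use each of $B_1,\dots,B_K$ exactly $N$ times, and let $G(\epsilon)$ be $U$ evaluated at the $K$ group means of the signs. Then (14) reads $L(U_N(z_{B_1},\dots,z_{B_K}))\ge0$. Here $U_N(\tau)$ is the expectation of $G$ for independent signs with mean $\tau_i$ in group $i$. The degree of $U_N$ is at most that of $U$, and $U_N\to U$ on $[-1,1]^K$ by the law of large numbers. Hence the coefficients converge, and the claim follows. ∎

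*Proof of Theorem 1.* Let $T$ be the closed unit ball of $L^\infty(\mathcal X)$ with the weak* topology, which is compact and metrizable. We represent $t\in T$ by the upper limit of its cell averages, so that $t(y)$ is jointly measurable in $(t,y)$.

By (1), $\widehat{fg}=\hat f\hat g$ and $D(fg)=\hat g\,Df+\hat f\,Dg$. For a polynomial $h=U(z_{B_1},\dots,z_{B_K})$ it follows that
$$
Dh(x,t)=|B_i|^{-1}\,\partial_iU(\bar t_1,\dots,\bar t_K)\qquad\text{for }x\in B_i,
$$
where $\bar t_k$ is the average of $t$ over $B_k$. Thus $Dh$ is continuous on the compact space $\mathcal X\times T$, and $Dh\ge0$ exactly when $U$ is nondecreasing on $[-1,1]^K$.

By Lemma 4, the map $Dh\mapsto L(h)$ is a well-defined positive linear functional on a subspace of $C(\mathcal X\times T)$. This subspace contains the constant function $Dz=1$. The functional therefore has a positive extension to $C(\mathcal X\times T)$, and the Riesz representation theorem yields a finite measure $\mu$ with
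$$
L(h)=\int Dh\,d\mu. \tag{15}
$$
Taking $h=z_B$ shows that the first marginal of $\mu$ has a bounded density $w$, with $w(x)=\ell(\{x\})$ almost everywhere. Hence $\int|Dh|\,d\mu\le\|h\|_1\sup w$, and (15) extends to all $h\in\mathcal W$.

Let $g\ge0$ and $c>\|g\|_0$. Inserting the logarithmic series into (7) and (15), we obtain
$$
\sigma(g+c)=\int\frac{Dg(x,t)}{\hat g(t)+c}\,\mu(dx,dt). \tag{16}
$$

We next show that $\mu$ is concentrated on nonnegative $t$. Take $g=\sum_ia_iz_{B_i}$, where the sum extends over all cells of one level and the $a_i$ are positive rationals. Then $Dg>0$ everywhere. The right side of (16) is the Stieltjes transform $\int(\tau+c)^{-1}\nu_g(d\tau)$, where $\nu_g$ is the image of $Dg\,d\mu$ under $\hat g$. By the identity theorem, it agrees on $\{\operatorname{Re}c>0,\ \operatorname{Im}c\neq0\}$ with the holomorphic extension from Lemma 2, which is real on $(0,\infty)$. Stieltjes inversion gives $\nu_g((-\infty,0))=0$. Thus, $\mu$-almost everywhere, $\sum_ia_i\bar t_i\ge0$ for all these countably many $g$. All cell averages of $t$ are then nonnegative, so $0\le t\le1$.

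For arbitrary $g\ge0$ we now have $\hat g\ge0$ almost everywhere with respect to $\mu$. The right side of (16) is therefore real analytic in $c>0$. So is the left side, by Lemma 2. Hence (16) holds for all $c>0$, that is,
$$
\sigma(f)=\int\frac{Df(x,t)}{\hat f(t)}\,\mu(dx,dt)\qquad\text{for all }f\in\mathcal W_+. \tag{17}
$$

Disintegrate $\mu(dx,dt)=w(x)\,dx\,\mu_x(dt)$. Write $\mu_x$ as the law of $t_{x,\theta}$ for uniform $\theta$, with $t_{x,\theta}$ measurable in $(x,\theta)$ (Kallenberg, 2002, Lemma 3.22). Put $p_{x,\theta}=1-t_{x,\theta}$. The right side of (17) is then the void score of $S_{w,p}$. By Proposition 1 and Lemma 3(ii), $S$ is equivalent to $S_{w,p}$. ∎

## 4 Consequences for forecast evaluation

Throughout this section $S$ is stable, additive and consistent, and $(w,p)$ is a design from Theorem 1. Let $\nu$ be the finite measure on $[0,1]$ that is the image of $w(x)\,dx\,d\theta$ under the mean retention probability $\int p_{x,\theta}(y)\,dy$. For a power series $U$ with $U(z)\in\mathcal W_+$, formula (17) reduces to
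$$
\sigma\big(U(z)\big)=\int_{[0,1]}\frac{U'(1-q)}{U(1-q)}\,\nu(dq). \tag{18}
$$
The forecast $U(z)$ draws a number of points with generating function $U/U(1)$ and places them independently and uniformly.

### 4.1 Moment measures

It is natural to look for an analogue of the Poisson score that assesses the intensity together with the second order product density. No such analogue exists in our class.

**Corollary 1** (uniqueness of the Poisson score). *Suppose that, for some $k\ge1$, $S$ depends on the forecast only through its product densities of order at most $k$. Then $S$ is equivalent to a weighted Poisson score.*

*Proof.* Put $U_\varepsilon(\tau)=e^\tau+\varepsilon(1-\tau)^{k+1}$. For small $\varepsilon$ the forecast $U_\varepsilon(z)$ lies in $\mathcal J$, and its product densities of order at most $k$ all equal one. Hence (18) does not depend on $\varepsilon$. Differentiation at $\varepsilon=0$ gives
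$$
\int e^{q-1}q^k(k+1+q)\,\nu(dq)=0 .
$$
So $\nu$ is concentrated at zero, and $p_{x,\theta}(y)=0$ for almost all $(x,\theta,y)$ with $w(x)>0$. The void score is therefore that of Example 1, and Lemma 3(ii) applies. ∎

In particular, a stable scoring function that is strictly consistent for the first $k\ge2$ moment measures cannot be additive.

### 4.2 Simulation-based scoring functions

Some scoring functions depend on the forecast only through its distribution, in the sense that they do not change when $j$ is modified on a null set. This holds for all scores defined through expectations over simulated patterns.

**Corollary 2.** *If $S$ depends on the forecast only through its distribution, then $S$ is equivalent to zero.*

*Proof.* Multiply $j\in\mathcal J$ by $2$ on the null set of patterns that contain a given point $y$. By (3), this changes $S_{w,p}(j,\{y\})$ by $-w(y)\log2$. Hence $w=0$ almost everywhere. ∎

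Thus a kernel score with a polynomially bounded kernel is additive only if it is trivial. This applies to the summary statistic scores of Heinrich-Mertsching et al. (2024) whenever the integrated estimator grows at most polynomially in the number of points.

### 4.3 Coordinate-free scoring functions

Call $S$ *coordinate-free* if it is unchanged when a measure-preserving Borel bijection of $\mathcal X$ is applied to both the forecast and the observation. For $q\in[0,1]$, let $S_q$ be the score (3) with $w\equiv1$ and $p\equiv q$. By Examples 1 and 2, $S_0$ is the Poisson score and $S_1$ is the negative log-pseudolikelihood.

**Theorem 2** (mixture representation). *Up to equivalence, the stable, additive, consistent and coordinate-free scoring functions are exactly the mixtures*
$$
\int_{[0,1]}S_q(j,\varphi)\,\nu(dq), \tag{19}
$$
*where $\nu$ is a finite measure. The measure $\nu$ is unique. The mixture is strictly consistent if $\nu((0,1])>0$, and it is a multiple of the Poisson score otherwise. Lebesgue measure gives the logarithmic score: for normalized $j$,*
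$$
\int_0^1S_q(j,\varphi)\,dq=-\log j(\varphi). \tag{20}
$$

*Proof.* Each mixture (19) is coordinate-free. It has the form (3), with constant weight and a constant retention probability chosen by $\theta$, so Proposition 1 gives the other properties.

Conversely, let $S$ be coordinate-free, and let $g\in\mathcal W_+$ be a polynomial of level $m$. For $k\ge m$, let $\gamma_k$ exchange the digits $1,\dots,m$ of a point with the digits $k+1,\dots,k+m$. Let $U(\tau)$ be the value of $\hat g$ at the constant function $\tau$. Testing against grid functions, as in Lemma 1, shows that $g\circ\gamma_k\to U(z)$ weakly. Hence $\sigma(g)=\sigma(U(z))$. Since $U'(\tau)=\int Dg(x,\tau)\,dx$, formula (18) says that $\sigma(g)$ is the void score of (19). By continuity the void scores agree on $\mathcal W_+$, and Lemma 3(ii) gives equivalence.

The void score of (19) at $\exp(z^k)$ is $k\int(1-q)^{k-1}\nu(dq)$. These moments determine $\nu$.

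Suppose that $\nu((0,1])>0$ and that equality holds in the consistency inequality for normalized $j,k\in\mathcal J$. By (4), there is a $q>0$ with $\lambda^j_q=\lambda^k_q$ almost everywhere. Induction on $|\psi|$ shows that $q^{|\psi|}\hat j_\psi(1-q)$ and $q^{|\psi|}\hat k_\psi(1-q)$ are proportional. These are the probability densities of the two $q$-thinned processes, so they coincide. For every Borel set $B$, the generating functions of the number of points in $B$ under $j$ and $k$ then agree on $[1-q,1]$, and hence on $[0,1]$. In particular the void probabilities agree, and these determine the distribution of a simple point process.

Finally, $\frac{d}{dq}\hat j_\psi(1-q)=-\int\hat j_{\psi\cup x}(1-q)\,dx$. The product rule therefore gives
$$
S_q(j,\varphi)=-\frac{d}{dq}\sum_{\psi\subseteq\varphi}q^{|\psi|}(1-q)^{|\varphi|-|\psi|}\log\hat j_\psi(1-q).
$$
The sum equals zero at $q=0$ and $\log j(\varphi)$ at $q=1$, which proves (20). ∎

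Identities of the type (20) are known for Poisson channels (Atar and Weissman, 2012) and for marginal likelihoods (Fong and Holmes, 2020). The new part of Theorem 2 is that the mixtures (19) exhaust the class. Their form resembles the representation of semivalues by Dubey et al. (1981), with the logarithmic score in the role of the Shapley value.

Theorem 2 suggests plotting a forecast's mean score under $S_q$ against $q$, in analogy to the Murphy diagrams of Ehm et al. (2016), which Brehmer et al. (2025) apply to expected earthquake counts. The curve starts at the Poisson score and ends at the pseudolikelihood score, and its integral is the logarithmic score. One forecast is at least as good as another in expectation, under every scoring function of Theorem 2, exactly when its expected curve lies nowhere above the other's.

**Example 4** (overdispersed forecasts). Let the forecast be a Poisson process with random intensity $Z\lambda$, where $Z$ has a gamma distribution with mean one and shape $\beta$. Then
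$$
\lambda^j_q(x\mid\psi)=\lambda(x)\,\frac{\beta+|\psi|}{\beta+q\int\lambda(y)\,dy}.
$$
The number of revealed points is binomial, so $S_q$ is an explicit finite sum. At $q=0$ the dispersion parameter $\beta$ drops out, whereas every $q>0$ assesses it.

## 5 Discussion

Brehmer et al. (2024) show that the Poisson score remains valid far beyond Poisson models. Theorem 1 shows that it also generates every stable, additive and consistent scoring function for the full distribution. Within this class, dependence is assessed by conditioning on part of the data. Reporting finitely many further moment measures does not help. Daily updating in earthquake forecast experiments is one form of such conditioning, and the scores $S_q$ provide it for purely spatial patterns, which have no time order.

The assumptions limit the scope of the result. Additivity is required for all Borel partitions, whereas sums of arbitrary scores over a fixed grid are additive only along that grid. Stability is a real restriction, since the quadratic score $\int\lambda(x)^2dx-2\sum_{y\in\varphi}\lambda(y)$ is additive and consistent. We have also confined attention to finite processes with densities and finite moments. The design in Theorem 1 need not be unique, as Example 3 and formula (20) give two designs for the logarithmic score.

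Two practical questions remain. For cluster models such as the epidemic-type aftershock sequence model, computing $\lambda_q^j$ is a filtering problem with missing events. Moreover, the characterization does not say which design gives the most powerful test of equal predictive ability.
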